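\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\nm}[1]{\|#1\|}
\DeclareMathOperator{\re}{Re}

\title{Compressed sensing of wavelet coefficients from subsampled Fourier
measurements without interference between scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a signal of length $n$ with $k_j$ significant Haar coefficients at scale $j$, and $k$ in total, whose Fourier transform is sampled at $m_j$ random frequencies of the $j$th dyadic band. The recovery theorem of Adcock, Hansen and Roman, like its later refinements, requires $m_j$ to exceed a weighted sum of the sparsities of all scales. We remove these interference terms. A polynomial-time decoder achieves stable and robust recovery, with failure probability $O(\epsilon)$, as soon as every band is either fully sampled or satisfies $m_j\gtrsim k_j\log(k)\log(n/\epsilon)$. The same holds for all Daubechies wavelets, with constants independent of their order. We also show that no such statement is true for $\ell^1$ minimization. The main step is to prove that the Fourier--wavelet matrix has its spectrum in a fixed sector of the right half-plane after multiplication by a block diagonal unitary matrix.
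\end{abstract}

\section{Introduction}

Multilevel Fourier sampling rests on the correspondence between wavelet scales and dyadic frequency bands. If this correspondence were exact, then $k_j$ coefficients at scale $j$ could be recovered from about $k_j$ samples in band $j$. It is not exact, since a wavelet has energy in many bands. For Haar wavelets, Adcock, Hansen and Roman \cite{AHR}, using the theory of \cite{AHPR}, proved that $\ell^1$ minimization recovers a fixed signal with probability $1-\epsilon$ when the numbers of samples per band satisfy
\begin{equation}\label{old}
m_j\gtrsim\Big(k_j+\sum_{l\ne j}2^{-|j-l|/2}k_l\Big)\log(k/\epsilon)\log(n).
\end{equation}
Here $n$ is the length of the signal and $k$ is its total sparsity. The same weights appear in \cite{BBW}. Li and Adcock \cite{LA} established the restricted isometry property in levels with the smaller weights $2^{-|j-l|}$, at the cost of further logarithms. Adcock, Boyer and Brugiapaglia \cite{ABB} obtained these smaller weights with the factor $\log(k)\log(n/\epsilon)$, for coefficients with random signs. As pointed out in \cite[\S2.4]{LA}, the ideal condition is $m_j\gtrsim k_j$ up to logarithms, which is what a block diagonal Fourier--wavelet matrix would give. Cand\`es and Romberg \cite{CR} work with one scale at a time, but they project the signal onto that scale before measuring it.

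In this note we prove that the ideal condition is sufficient for the actual Fourier--wavelet matrix. The sampling scheme is that of \cite{AHR}, and nothing is assumed about the signs of the coefficients, their dynamic range or the ratios $k_j/k_l$. We replace $\ell^1$ minimization by a thresholding algorithm, and we show by example that a change of decoder is necessary.

The new ingredient is a spectral estimate for the Fourier--wavelet matrix, Lemma \ref{l:V}. The decoder combines it with several existing ideas. Hard thresholding in levels was studied in \cite{ABK}, and backprojection with a matrix other than the adjoint in \cite{LBJ}. Median estimators are standard in sparse Fourier algorithms \cite{HIKP}. From Nakos, Song and Wang \cite{NSW} we take the idea of gaining a factor polynomial in $k$ from $O(\log k)$ independent batches of samples, and then reusing the batches by confining the algorithm to a short list of states. Their states are points of shifted grids, whereas ours are supports. Noise that depends on the sampling set is handled by Gaussian smoothing, as in \cite{CRK,KG}.

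\section{Preliminaries}

We mostly keep the notation of \cite{AHR}. Let $n=2^r$ with $r\ge2$. For a vector $u$ of any length $N$, put
\[
\cF u(\omega)=\frac1{\sqrt N}\sum_{t=0}^{N-1}u_t\,\E^{2\pi\I\omega t/N},\qquad\omega\in\mathbb Z,
\]
and let $F$ be the unitary matrix taking $x\in\bbC^n$ to $(\cF x(\omega))_{-n/2<\omega\le n/2}$. These frequencies are partitioned into the bands $W_0=\{0,1\}$ and
\[
W_j=\{-2^j+1,\dots,-2^{j-1}\}\cup\{2^{j-1}+1,\dots,2^j\},\qquad j=1,\dots,r-1.
\]

The Haar coefficients $c=\Phi^*x=(c^{(0)}|\dots|c^{(r-1)})$ are computed from $v^{(r)}=x$ by
\begin{equation}\label{haar}
v^{(j)}_p=\frac{v^{(j+1)}_{2p}+v^{(j+1)}_{2p+1}}{\sqrt2},\qquad
c^{(j)}_p=\frac{v^{(j+1)}_{2p}-v^{(j+1)}_{2p+1}}{\sqrt2},\qquad 0\le p<2^j,
\end{equation}
for $j=r-1,\dots,1$, and finally $c^{(0)}=(\cF v^{(1)}(0),\cF v^{(1)}(1))$. The matrix $\Phi$ is unitary, and level $j$ contains $|W_j|$ coefficients. Fix integers $1\le k_j\le|W_j|$, and write $\bk=(k_0,\dots,k_{r-1})$ and $k=\sum_jk_j$. Thus $2\le k\le n$. Let $\Sigma_{\bk,\bM}$ be the set of vectors having at most $k_j$ nonzero entries in level $j$ for each $j$, where $\bM$ refers to the above division into levels, and let
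\[
\sigma_{\bk,\bM}(c)_p=\min_{z\in\Sigma_{\bk,\bM}}\nm{c-z}_p .
\]

Given $1\le m_j\le|W_j|$, let $\Omega_j$ be a uniformly random subset of $W_j$ of size $m_j$, drawn independently for each $j$. Set
\begin{equation}\label{Omega}
\Omega=\Omega_0\cup\dots\cup\Omega_{r-1},\qquad A=P_\Omega F,\qquad E=\max_j\frac{|W_j|}{m_j},
\end{equation}
where $P_\Omega$ is restriction to $\Omega$. The data are $y=Ax+e$ with $\nm e_2\le\eta$.

\begin{remark}
The letters $C,C',C_1,\dots$ and the constants hidden in $\lesssim$ and $\gtrsim$ are absolute. We write $z_\Gamma$ for the vector that agrees with $z$ on $\Gamma$ and vanishes elsewhere.
\end{remark}

\section{Main theorem}

\begin{theorem}\label{t:main}
There is a randomized decoder, with input $(y,\Omega,\bk,\eta,\epsilon)$ and an operation count polynomial in $n$ and $\log(1/\epsilon)$, for which the following holds. Let $x\in\bbC^n$, $\eta\ge0$ and $\epsilon\in(0,\E^{-1}]$, and let $\Omega$ be as in \eqref{Omega} with
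\begin{equation}\label{new}
m_j\ge\min\big\{|W_j|,\ C\,k_j\log(k)\log(n/\epsilon)\big\},\qquad j=0,\dots,r-1.
\end{equation}
Then, with probability at least $1-\epsilon$, the set $\Omega$ has this property: for every $e$ with $\nm e_2\le\eta$, the output $\hat x$ obtained from $y=Ax+e$ satisfies
\begin{equation}\label{error}
\nm{x-\hat x}_2\le C'\Big(\sigma_{\bk,\bM}(\Phi^*x)_2+\sqrt{Ek}\,\eta\Big)
\end{equation}
with probability at least $1-\epsilon$ over the decoder's own randomness.

If no bound on the operation count is required, there is a deterministic decoder which, for the same sets $\Omega$, satisfies \eqref{error} with constant $2C'$ for all such $e$ simultaneously.
\end{theorem}

Since $\log(k)\log(n/\epsilon)\le\log(k/\epsilon)\log(n)$, condition \eqref{new} follows from the first term of \eqref{old} alone. The conclusion is also stronger, because the error bound in \cite{AHR} is at least of order $\sigma_{\bk,\bM}(\Phi^*x)_1+E\sqrt k\,\eta$. In particular, recovery is exact when $\Phi^*x\in\Sigma_{\bk,\bM}$ and $\eta=0$. The theorem holds with the same constants for every periodized Daubechies basis; see Remark \ref{r:daub}.

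The gain is greatest when the sparsities change quickly between scales. Let $J=\lfloor3r/4\rfloor$, and take $k_j=|W_j|$ for $j<J$ and $k_j=1$ for $j\ge J$. Even with the weights $2^{-|j-l|}$, the interference terms ask for $\gtrsim\sqrt n$ samples in every band $j\ge J$. Condition \eqref{new} asks for $O(\log(n)\log(n/\epsilon))$ samples in each of these bands, and for $k+O(\log^2(n)\log(n/\epsilon))$ samples in total.

The next result shows that Theorem \ref{t:main} is false for the decoder used in \cite{AHR}, even without noise.

\begin{proposition}\label{p:l1}
Let $r\ge4$, let the $m_j$ be arbitrary, and consider the problem
\begin{equation}\label{BP}
\min_{z\in\bbC^n}\nm{\Phi^*z}_1\quad\text{subject to}\quad Az=Ax.
\end{equation}
\begin{itemize}
\item[(i)] There is an $x$ whose coefficients vanish outside level $r-1$ and which solves \eqref{BP} with probability at most $m_{r-2}/|W_{r-2}|$.
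\item[(ii)] There is an $x$ whose coefficients vanish in level $r-1$ and which solves \eqref{BP} with probability at most $8m_{r-1}/|W_{r-1}|$.
\end{itemize}
\end{proposition}

Thus $\ell^1$ minimization can need a fixed fraction of a band whose own level is empty, on account of either finer or coarser levels. Like the theorem of \cite{AHR}, Theorem \ref{t:main} concerns a fixed signal. We do not claim a version that is uniform in $x$, nor that the logarithmic factors are optimal. The constants below are chosen for ease of checking and are very large.

\section{Proof of Theorem \ref{t:main}}

\subsection{Setup}

Let $U=F\Phi$ and $c=\Phi^*x$, so that $y=P_\Omega Uc+e$. Backprojection with $U^*$ spreads the sampling error of each band over all levels. We backproject instead with a block diagonal matrix $V^*$, which sends the error of band $j$ to level $j$ only. This introduces a bias, as $V^*U\ne I$. The following lemma shows that a damped iteration converges in spite of it.

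\begin{lemma}\label{l:V}
Let $\gamma=1/7$. There is an explicit unitary matrix $V$ such that
\begin{itemize}
\item[(i)] for each index $i$ in level $j$, we have $V_{\omega i}=0$ if $\omega\notin W_j$, and $|V_{\omega i}|^2\le2/|W_j|$ if $\omega\in W_j$;
\item[(ii)] $\re\langle V^*Uz,z\rangle\ge\gamma\nm z_2^2$ for all $z\in\bbC^n$.
\end{itemize}
\end{lemma}

As $V^*U$ is unitary, (ii) gives
\begin{equation}\label{contract}
\nm{I-\gamma V^*U}_2^2\le1-2\gamma^2+\gamma^2=48/49<0.99^2 .
\end{equation}
We prove the lemma in \S\ref{s:V}. The rest of the proof uses nothing about $U$ except unitarity and this lemma.

\subsection{The matrix $V$}\label{s:V}

Let $j\ge1$. Both $W_j$ and $W_0\cup\dots\cup W_{j-1}=\{-2^{j-1}+1,\dots,2^{j-1}\}$ are complete systems of residues modulo $2^j$. The \emph{parent} $\nu^-$ of $\nu\in W_j$ is the element of the latter set that is congruent to $\nu$. It satisfies $|\nu^-|=2^j-|\nu|$. This makes the frequencies into two trees with roots $0$ and $1$, and each $\omega\in W_j$, $j\geq0$, has exactly one child in each $W_l$ with $l>j$. Define
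\[
\alpha_\nu=\frac{\pi|\nu^-|}{2^{j+1}}\in[0,\pi/4]\quad(\nu\in W_j,\ j\ge1),\qquad\alpha_\nu=0\quad(\nu\in W_0).
\]
By a \emph{rotation of angle} $\alpha\in[0,\pi/2)$ we mean a matrix
\begin{equation}\label{rot}
\begin{pmatrix}\cos\alpha&\zeta\\-\bar\zeta&\cos\alpha\end{pmatrix},\qquad\zeta\in\bbC,\quad|\zeta|=\sin\alpha .
\end{equation}
Let $Q$ be the block diagonal matrix for which $Qc$ equals $c^{(0)}$ on $W_0$ and $\cF c^{(j)}$ on $W_j$, $j\ge1$. It is unitary, and for $j\ge1$ the entries of its $j$th block have modulus $|W_j|^{-1/2}$.

\begin{lemma}\label{l:factor}
We have $U=\Lambda G_{r-1}\cdots G_1Q$, where $\Lambda$ is diagonal and unitary, and $G_j$ acts on each pair of coordinates $(\nu^-,\nu)$, $\nu\in W_j$, as a rotation of angle $\alpha_\nu$ and fixes all other coordinates.
\end{lemma}

\begin{proof}
Inverting \eqref{haar} and separating even and odd indices gives
\[
\cF v^{(j+1)}(\omega)=\frac{1+\E^{\pi\I\omega/2^j}}2\,\cF v^{(j)}(\omega)+\frac{1-\E^{\pi\I\omega/2^j}}2\,\cF c^{(j)}(\omega).
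\]
The two transforms on the right have period $2^j$. Hence, for $\nu\in W_j$ and $\phi=\pi\nu^-/2^{j+1}$,
\begin{equation}\label{butterfly}
\begin{pmatrix}\cF v^{(j+1)}(\nu^-)\\ \cF v^{(j+1)}(\nu)\end{pmatrix}
=\E^{\I\phi}\begin{pmatrix}\cos\phi&-\I\sin\phi\\-\I\sin\phi&\cos\phi\end{pmatrix}
\begin{pmatrix}\cF v^{(j)}(\nu^-)\\ \cF c^{(j)}(\nu)\end{pmatrix}.
\end{equation}
Applying these maps for $j=1,\dots,r-1$ turns $Qc$ into $Fx$. Therefore $U=\Lambda_{r-1}G'_{r-1}\cdots\Lambda_1G'_1Q$, where the diagonal matrix $\Lambda_j$ collects the factors $\E^{\I\phi}$ and $G'_j$ has the form required of $G_j$. Conjugation by a diagonal unitary matrix changes only the argument of $\zeta$ in \eqref{rot}. We may thus move all the $\Lambda_j$ to the left, which gives the result with $\Lambda=\Lambda_{r-1}\cdots\Lambda_1$.
\end{proof}

The angles of the rotations acting on a given coordinate add up to at most $\pi/2$, and they can come arbitrarily close to this value. We need to keep the arguments of the eigenvalues a fixed distance below $\pi/2$. This is possible because most of the rotations are small, and a small rotation has only a second-order effect on the parent. Set
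\[
\kappa=\frac\pi{16},\qquad\chi(\alpha)=\frac{\alpha^2}{\alpha+\kappa}=\alpha-\kappa\,\frac{\alpha}{\alpha+\kappa}.
\]

\begin{lemma}\label{l:angles}
For every frequency $\omega$,
\[
\alpha_\omega+\kappa+\sum_{\nu:\,\nu^-=\omega}\chi(\alpha_\nu)\le\frac{9\pi}{20}.
\]
\end{lemma}

\begin{proof}
For $\omega=0$ the left side equals $\kappa$. For nonzero $\omega\in W_j$, put $\theta=\pi|\omega|/2^{j+1}$. Then $\theta\ge4\kappa$ and $\alpha_\omega=\pi/2-\theta$, also when $\omega=1$. The child of $\omega$ in $W_{j+d}$ has angle $2^{-d}\theta$, and
\[
\sum_{d\ge1}\chi(2^{-d}\theta)=\theta-\kappa\sum_{d\ge1}\frac\theta{\theta+2^d\kappa}
\le\theta-\kappa\Big(\frac23+\frac12+\frac13+\frac15+\frac19\Big)\le\theta-\frac95\kappa .
\]
So the left side is at most $\pi/2-4\kappa/5=9\pi/20$.
\end{proof}

\begin{lemma}\label{l:spec}
Let $B=G_{r-1}\cdots G_1$, where $G_j$ acts on each pair $(\nu^-,\nu)$, $\nu\in W_j$, as a rotation of angle at most $\alpha_\nu$ and fixes all other coordinates. Then every eigenvalue of $B$ has the form $\E^{\I\varphi}$ with $|\varphi|\le9\pi/20$.
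\end{lemma}

\begin{proof}
The matrix $B$ is unitary, and its entrywise conjugate satisfies the same hypotheses. So it suffices to show that $Bu=\E^{\I\varphi}u$ with $9\pi/20<\varphi\le\pi$ forces $u=0$. Put $u_0=u$ and $u_j=G_ju_{j-1}$. Then $u_{r-1}=\E^{\I\varphi}u$, and $u_l(\nu)=u(\nu)$ whenever $\nu\in W_j$ and $l<j$. We prove by downward induction on $j\ge1$ that, for each $\nu\in W_j$,
\begin{equation}\label{phase}
u_j(\nu^-)=\E^{\I\xi_\nu}u_{j-1}(\nu^-)\quad\text{for some }\xi_\nu\in[0,\chi(\alpha_\nu)].
\end{equation}

Let $\nu\in W_j$ and suppose that \eqref{phase} holds in all higher bands. Applying it to the children of $\nu$, if there are any, we find that
\begin{equation}\label{own}
u_j(\nu)=\E^{\I\psi}u(\nu),\qquad\text{where}\quad\psi=\varphi-\sum_{\mu:\,\mu^-=\nu}\xi_\mu\in[\alpha_\nu+\kappa,\pi]
\end{equation}
by Lemma \ref{l:angles}. Let \eqref{rot} be the rotation acting on $(\nu^-,\nu)$, so that $\alpha\le\alpha_\nu$. Since $\cos\alpha\ne\E^{\I\psi}$, its second row and \eqref{own} give
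\begin{equation}\label{child}
u(\nu)=\frac{\bar\zeta}{\cos\alpha-\E^{\I\psi}}\,u_{j-1}(\nu^-).
\end{equation}
By its first row, $u_j(\nu^-)$ is then obtained from $u_{j-1}(\nu^-)$ through multiplication by
\[
\frac{1-\E^{\I\psi}\cos\alpha}{\cos\alpha-\E^{\I\psi}}=\frac Z{\bar Z},\qquad
Z=(1+\cos\alpha)\sin\frac\psi2+\I(1-\cos\alpha)\cos\frac\psi2 .
\]
This factor is $\E^{\I\xi}$, where $\xi\in[0,\pi)$ and $\tan(\xi/2)=\tan^2(\alpha/2)\cot(\psi/2)$. If $\psi=\pi$, then $\xi=0$. Otherwise we use the inequality $\tan^2\sqrt{st}\le\tan s\tan t$ for $s,t\in[0,\pi/2)$. It follows from the Cauchy--Schwarz inequality, because the Taylor coefficients of $\tan$ are nonnegative. With $s=\psi/2$ and $t=\alpha^2/(2\psi)\le\alpha/2$, it yields $\xi\le\alpha^2/\psi\le\chi(\alpha_\nu)$. This proves \eqref{phase}.

The derivation of \eqref{own} applies also to $j=0$. There it reads $u(\nu)=\E^{\I\psi}u(\nu)$ with $\kappa\le\psi\le\pi$, so $u$ vanishes at both roots. By \eqref{phase} and \eqref{own}, $|u_l(\omega)|=|u(\omega)|$ for all $l$ and $\omega$. Hence \eqref{child} shows that $u(\nu)=0$ whenever $u(\nu^-)=0$, and so $u=0$.
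\end{proof}

\begin{proof}[Proof of Lemma \ref{l:V}]
Take $V=\Lambda Q$. Property (i) is inherited from $Q$. By Lemmas \ref{l:factor} and \ref{l:spec}, $V^*U=Q^*BQ$ is a unitary matrix whose eigenvalues have real part at least $\cos(9\pi/20)>0.156>\gamma$. The spectral theorem gives (ii).
\end{proof}

\begin{remark}\label{r:daub}
Replace \eqref{haar} by any periodized orthonormal filter bank whose low-pass symbol $h$, normalized by $h(0)=1$, satisfies
\begin{equation}\label{filter}
|h(2\phi)|\ge\cos\phi,\qquad|\phi|\le\pi/4 .
\end{equation}
The matrix in \eqref{butterfly} becomes a unitary matrix with upper left entry $h(2\phi)$. It is therefore a diagonal unitary matrix times a rotation of angle $\arccos|h(2\phi)|\le\alpha_\nu$. The first block of $Q$ is still a $2\times2$ unitary matrix. Hence Lemma \ref{l:V} and Theorem \ref{t:main} hold unchanged.

For the Daubechies filter with $N$ vanishing moments, $|h(2\phi)|^2=P(\cos^2\phi)$, where $P$ has degree $2N-1$, vanishes to order $N$ at $0$ and satisfies $P(t)+P(1-t)=1$ \cite[Ch.~6]{Daub}. Thus $P'(t)$ is a positive multiple of $(t(1-t))^{N-1}$, and $P$ is concave on $[1/2,1]$. Since $P(t)=t$ at both ends of this interval, \eqref{filter} follows.
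\end{remark}

\subsection{The decoder}

We use the parameters
\[
K=10^6+1,\qquad\delta=10^{-7},\qquad T=\lceil C_T\log k\rceil,\qquad q=2\lceil C_q\log(n/\epsilon)\rceil+1 .
\]
The absolute constants $C_T$ and $C_q$ are fixed below, and the implied constants in the error estimates do not depend on them. Let $H_K$ be the operator that keeps the $\min\{Kk_j,|W_j|\}$ entries of largest modulus in each level $j$ and sets the others to zero, and define $H_{K+1}$ likewise. Ties are always broken by index. Medians of complex vectors are taken entrywise, separately for real and imaginary parts.

\medskip\noindent\emph{Smoothing.} The decoder first adds $P_\Omega w$ to $y$, where the entries of $w\in\bbC^n$ are independent centred circular complex Gaussians of variance $9\eta^2/q$, independent of everything else. We denote the resulting data by $g$.

\medskip\noindent\emph{Resampling.} A \emph{block of order} $s\ge1$ consists, for each $j$, of
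\[
N_{j,s}=2\delta^{-2}k_j+\Big\lceil\frac{m_j}{12qs^2}\Big\rceil
\]
independent uniform draws from $W_j$. We identify it with the diagonal matrix $D$ whose entry at $\omega\in W_j$ is $|W_j|/N_{j,s}$ times the number of draws equal to $\omega$. Thus $\bbE D=I$. A \emph{batch of order} $s$ consists of $q$ independent blocks $D_1,\dots,D_q$ of order $s$. It defines the estimator
\[
\cM f=\operatorname{median}(V^*D_1f,\dots,V^*D_qf)
\]
of $V^*f$. The decoder needs $2T+1$ independent batches: a first and a second family, each with one batch of every order $1,\dots,T$, and a final batch of order $1$. The number of draws from $W_j$ is at most
\[
3q\sum_{s=1}^TN_{j,s}\le3qT(2\delta^{-2}+1)k_j+m_j/2 .
\]
By \eqref{new}, with $C$ large enough in terms of $C_T$ and $C_q$, this is at most $m_j$ unless $\Omega_j=W_j$.

The draws are produced inside $\Omega_j$ as follows. Put $\Omega_j$ in uniformly random order. When $d$ distinct frequencies have appeared, repeat a uniformly chosen one of them with probability $d/|W_j|$, and otherwise take the next element of $\Omega_j$. The supply does not run out, either by the above count or because $\Omega_j=W_j$. Averaged over $\Omega_j$, each draw is uniform on $W_j$ given the earlier ones. Hence the blocks have the stated joint law. Every $D$ is supported on $\Omega$, so the steps below use only available data.

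\medskip\noindent\emph{The estimate $z(\Delta)$.} To a set $\Delta$ of wavelet indices we assign a vector $z(\Delta)$ in two steps.
\begin{itemize}
\item[(a)] Let $D_{s,b}$ be the $b$th block in the batch of order $s$ of the first family. For $b=1,\dots,q$, let $\Psi_b$ be the affine map on the vectors supported in $\Delta$ obtained by applying
\[
z\mapsto z+\gamma\big(V^*D_{s,b}(g-Uz)\big)_\Delta
\]
for $s=T,T-1,\dots,1$ in turn. Let $a_b$ be the fixed point of $\Psi_b$ if there is exactly one, and $a_b=0$ otherwise. Put $a=\operatorname{median}(a_1,\dots,a_q)$.
\item[(b)] Let $\cM_s$ be the estimator of the batch of order $s$ in the second family. Starting from $a$, apply
\[
z\mapsto H_K\big(z+\gamma\cM_s(g-Uz)\big)
\]
for $s=T,T-1,\dots,1$. The result is $z(\Delta)$.
\end{itemize}

\noindent\emph{Growing the support.} Start with $\Delta_0=\emptyset$. For $l=0,\dots,k$, compute $z_l=z(\Delta_l)$, always with the same batches. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the moduli of the entries of $z_l$ outside $\Delta_l$, padded with zeros. Choose $p\in\{1,\dots,k\}$ to maximize the gap $\lambda_p-\lambda_{p+1}$, and set
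\[
\Delta_{l+1}=\Delta_l\cup\{i:|(z_l)_i|>\lambda_{p+1}\}.
\]

\noindent\emph{Selection.} With $\cM$ the estimator of the final batch, let $\hat c$ be the vector among $z_0,\dots,z_k$ that minimizes
\[
\cN(z)=\nm{H_{K+1}\cM(g-Uz)}_2 .
\]
The output is $\hat x=\Phi\hat c$. Each fixed point in (a) is found by solving a linear system of size at most $n$, so the operation count is polynomial in $n$ and $\log(1/\epsilon)$.

\subsection{The sampling errors}

Until the last part of \S\ref{s:final} we assume that $e=0$, although $\eta$ may be positive. We can then regard $g$ as the full vector $Uc+w$. Let $S$ consist of the indices of the $k_j$ largest entries of $c$ in each level, and put
\[
\sigma=\nm{c-c_S}_2=\sigma_{\bk,\bM}(c)_2,\qquad\beta=\sigma+3\sqrt{Ek}\,\eta .
\]
On coefficient vectors and on frequency vectors, respectively, define the norms
\[
\nm z_*^2=\sum_jk_j\nm{z^{(j)}}_\infty^2,\qquad[f]_s^2=\sum_j\frac{2k_j}{N_{j,s}}\nm{f_{W_j}}_2^2 .
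\]
The choice of $N_{j,s}$ ensures that
\begin{equation}\label{small}
[f]_s\le\delta\nm f_2 .
\end{equation}
Call a set $\Gamma$ \emph{admissible} if it has at most $(K+1)k_j$ elements in each level $j$. For such a set, $\nm{z_\Gamma}_2\le1001\nm z_*$.

\begin{lemma}\label{l:w}
With probability at least $1-2n\E^{-q}$,
\begin{equation}\label{w}
\nm{V^*w}_*\le\beta\qquad\text{and}\qquad[w]_s\le8s\beta\quad\text{for all }s\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\eta>0$. The vector $V^*w$ has the same law as $w$, so each of its entries exceeds $3\eta$ in modulus with probability $\E^{-q}$. Next, $X_j=q\nm{w_{W_j}}_2^2/(9\eta^2)$ is a sum of $|W_j|$ independent standard exponential variables. Thus $\bbE\E^{X_j/2}=2^{|W_j|}$, and $X_j>2(|W_j|+q)$ has probability at most $\E^{-q}$. Outside these $n+r$ events, $\nm{V^*w}_*\le3\sqrt k\,\eta$ and
\[
[w]_s^2\le9\eta^2\sum_j\frac{4k_j}{N_{j,s}}\Big(\frac{|W_j|}q+1\Big)\le9\eta^2\cdot4k(12s^2E+1)\le52s^2\beta^2 .\qedhere
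\]
\end{proof}

From now on we condition on a vector $w$ satisfying \eqref{w}. This does not change the law of the blocks. Let $D$ be a block of order $s$, let $f$ be fixed and let $i$ lie in level $j$. By Lemma \ref{l:V}(i), $(V^*Df)_i$ is the average of $N_{j,s}$ independent copies of $|W_j|\overline{V_{\omega i}}f(\omega)$, with $\omega$ uniform on $W_j$. Its mean is $(V^*f)_i$, and
\begin{equation}\label{var}
\bbE|(V^*Df-V^*f)_i|^2\le\frac{2\nm{f_{W_j}}_2^2}{N_{j,s}},\qquad\text{so that}\qquad
\bbE\nm{(V^*Df-V^*f)_S}_2^2\le[f]_s^2 .
\end{equation}
This is the point at which interference disappears. In \eqref{var} and \eqref{small} the sample size of band $j$ is compared with $k_j$ only, whichever levels the energy of $f_{W_j}$ comes from.

We also use the usual median argument. Suppose that $q$ independent trials each fail with probability at most $1/16$. Then a majority succeed, except with probability at most $2^q16^{-q/2}=2^{-q}$. If a majority of $q$ complex numbers lie within distance $d$ of a point, then their median lies within distance $\sqrt2d$ of it.

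\begin{lemma}\label{l:median}
Let $\cM$ be the estimator of a batch of order $s$, and let $z$ be independent of this batch. With probability at least $1-n2^{-q}$, all admissible $\Gamma$ satisfy
\[
\big\|\big(\cM(g-Uz)-V^*U(c-z)\big)_\Gamma\big\|_2\le10^{-3}\nm{c-z}_2+C_1s\beta .
\]
\end{lemma}

\begin{proof}
Condition on $z$ and put $f=g-Uz=U(c-z)+w$. An entry of $V^*Df$ is more than four standard deviations from its mean with probability at most $1/16$. By \eqref{var}, the median argument and a union bound over the entries, $\nm{\cM f-V^*f}_*\le6[f]_s$ with probability at least $1-n2^{-q}$. In that case \eqref{small} and \eqref{w} give
\[
\nm{\cM f-V^*U(c-z)}_*\le6[f]_s+\nm{V^*w}_*\le6\delta\nm{c-z}_2+49s\beta .
\]
Multiplying by $1001$ proves the claim.
\end{proof}

\subsection{The estimates $z(\Delta)$}

The error of step (a) does not depend on the size of the coefficients in $\Delta$. This is what allows an arbitrary dynamic range.

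\begin{lemma}\label{l:fit}
Let $\Delta\subseteq S$ be fixed and $R=\nm{c-c_\Delta}_2$. If $C_T$ is large enough, then with probability at least $1-2^{-q}$ the output of step (a) satisfies $\nm{a-c}_2\lesssim\sqrt k\,(R+\beta)$.
\end{lemma}

\begin{proof}
Fix $b$ and put $f=g-Uc_\Delta=U(c-c_\Delta)+w$. In the variable $h=z-c_\Delta$, the map of order $s$ in step (a) is
\[
h\mapsto L_sh+\gamma(V^*D_{s,b}f)_\Delta,\qquad L_sh=h-\gamma(V^*D_{s,b}Uh)_\Delta .
\]
For fixed $h$ supported in $\Delta$, the mean of $L_sh$ is $((I-\gamma V^*U)h)_\Delta$. So \eqref{contract}, \eqref{var} and \eqref{small} yield
\begin{equation}\label{ms}
\bbE\nm{L_sh}_2^2\le(48/49+\delta^2)\nm h_2^2\le0.99^2\nm h_2^2 .
\end{equation}
The linear part of $\Psi_b$ is $L=L_1\cdots L_T$, and its factors are independent. Applying \eqref{ms} repeatedly to each coordinate vector, we bound its Frobenius norm by
\[
\bbE\nm L_{\mathrm F}^2\le k\,0.99^{2T}\le1/128
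\]
for $C_T$ large. Hence $\nm L_2\le1/2$ except with probability at most $1/32$.

By \eqref{var}, \eqref{small} and \eqref{w},
\[
\big(\bbE\nm{(V^*D_{s,b}f)_\Delta}_2^2\big)^{1/2}\le\nm{(V^*f)_\Delta}_2+[f]_s\le R+\beta+\delta R+8s\beta\le9s(R+\beta).
\]
Now start the iteration from $h=0$. The input of each step is independent of the block used in that step. So \eqref{ms} and Minkowski's inequality give
\[
\big(\bbE\nm{\Psi_b(c_\Delta)-c_\Delta}_2^2\big)^{1/2}\le\sum_{s\ge1}0.99^{s-1}\,9s(R+\beta)\lesssim R+\beta .
\]
By Markov's inequality, with probability at least $15/16$ we have both $\nm L_2\le1/2$ and $\nm{\Psi_b(c_\Delta)-c_\Delta}_2\lesssim R+\beta$. Then $\Psi_b$ has a unique fixed point, and
\[
\nm{a_b-c_\Delta}_2=\nm{(I-L)^{-1}(\Psi_b(c_\Delta)-c_\Delta)}_2\lesssim R+\beta .
\]
These events are independent for different $b$. With probability at least $1-2^{-q}$ a majority of them occur, and then $\nm{a-c_\Delta}_\infty\lesssim R+\beta$. The lemma follows, since $a$ is supported in $\Delta$ and $|\Delta|\le k$.
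\end{proof}

For step (b) we need the known fact that hard thresholding expands distances only slightly when many more entries are kept than necessary (compare \cite{JTK,SL}).

\begin{lemma}\label{l:thresh}
For each $u\in\bbC^n$ there is an admissible $\Gamma$ with $\nm{H_Ku-c_S}_2\le1.001\nm{(u-c_S)_\Gamma}_2$.
\end{lemma}

\begin{proof}
Let $\Gamma_0$ be the set of indices kept by $H_K$, and let $\Gamma=\Gamma_0\cup S$. Suppose that $S\setminus\Gamma_0$ meets level $j$. It has at most $k_j$ elements there, whereas $\Gamma_0\setminus S$ has at least $(K-1)k_j=10^6k_j$, and the entries of $u$ at the latter are at least as large. Summing over the levels,
\[
\nm{u_{S\setminus\Gamma_0}}_2\le10^{-3}\nm{u_{\Gamma_0\setminus S}}_2\le10^{-3}\nm{(u-c_S)_\Gamma}_2 .
\]
It remains to note that $H_Ku-c_S=(u-c_S)_\Gamma-u_{S\setminus\Gamma_0}$.
\end{proof}

\begin{lemma}\label{l:z}
Let $\Delta\subseteq S$ be fixed. If $C_T$ is large enough, then with probability at least $1-(1+nT)2^{-q}$,
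\begin{equation}\label{zD}
\nm{z(\Delta)-c}_2\le\frac{\nm{c-c_\Delta}_2}{100k^{3/2}}+C_2\beta,
\end{equation}
where $C_2\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Since $\Delta$ is fixed, the input $z$ of the step of order $s$ in (b) is independent of $\cM_s$. We may therefore assume that Lemma \ref{l:fit} applies, and that the conclusion of Lemma \ref{l:median} holds at all $T$ steps. For $u=z+\gamma\cM_s(g-Uz)$ we have
\[
u-c_S=(I-\gamma V^*U)(z-c)+\gamma\big(\cM_s(g-Uz)-V^*U(c-z)\big)+(c-c_S).
\]
Using Lemma \ref{l:thresh} and \eqref{contract}, we obtain
\[
\nm{H_Ku-c}_2\le1.001\big(0.991\nm{z-c}_2+C_1s\beta+\sigma\big)+\sigma\le0.992\nm{z-c}_2+C_3s\beta .
\]
Iterating over $s=T,\dots,1$ gives
\[
\nm{z(\Delta)-c}_2\le0.992^T\nm{a-c}_2+C_3\beta\sum_{s\ge1}s\,0.992^{s-1}.
\]
We insert the bound of Lemma \ref{l:fit} and fix $C_T$ so large that $0.992^T$ is at most a sufficiently small multiple of $k^{-2}$.
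\end{proof}

\subsection{Final arguments}\label{s:final}

The sets $\Delta_l$ depend on the batches, so Lemma \ref{l:z} does not apply to them directly. Call a set \emph{leading} if it equals $\{i:|c_i|>\tau\}$ for some $\tau\ge\sigma$. The empty set is leading. Since $|c_i|\le\sigma$ for $i\notin S$, the leading sets are subsets of $S$. They are nested, so there are at most $k+1$ of them, and they depend only on $c$. We assume that \eqref{zD} holds for every leading set. The vectors $z_0,\dots,z_k$ are independent of the final batch, and we assume also that the conclusion of Lemma \ref{l:median} holds for this batch and each of them. Including the event of Lemma \ref{l:w}, the total probability of failure is at most
\begin{equation}\label{fail}
2n\E^{-q}+(k+1)(1+nT+n)2^{-q}\le8n^2T2^{-q}.
\end{equation}

\medskip\noindent\emph{One of the $z_l$ is accurate.} Suppose that $\Delta_l$ is leading, and put $\rho=\nm{c-c_{\Delta_l}}_2/(50k^{3/2})$. If $\rho\le2C_2\beta$, then \eqref{zD} gives
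\begin{equation}\label{good}
\nm{z_l-c}_2\le2C_2\beta .
\end{equation}
Otherwise $\rho>0$, $\sigma\le\rho$ and $\nm{z_l-c}_2\le\rho$. We claim that in this case $\Delta_{l+1}$ is leading and strictly larger than $\Delta_l$. We have
\[
50k^{3/2}\rho=\nm{c-c_{\Delta_l}}_2\le\sqrt k\max_{i\notin\Delta_l}|c_i|+\sigma,
\]
so the maximum is at least $49k\rho$, and $\lambda_1\ge48k\rho$. Outside $S$ the entries of $z_l$ have modulus at most $\sigma+\rho$, so $\lambda_{k+1}\le2\rho$. The largest of the first $k$ gaps therefore satisfies $\lambda_p-\lambda_{p+1}\ge46\rho$. Let $\tau=(\lambda_p+\lambda_{p+1})/2$, which is at least $23\rho\ge\sigma$. Since $\nm{z_l-c}_\infty\le\rho$, an index $i\notin\Delta_l$ satisfies $|(z_l)_i|>\lambda_{p+1}$ if and only if $|c_i|>\tau$. Thus $\Delta_{l+1}=\Delta_l\cup\{i:|c_i|>\tau\}$ is a union of two leading sets, and hence leading. It has $p\ge1$ new elements, which proves the claim.

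The set $\Delta_0$ is leading, and a leading set has at most $k$ elements. So the second case cannot occur for all of $l=0,\dots,k$, and \eqref{good} holds for some $l$.

\medskip\noindent\emph{The selected vector is accurate.} Let $z$ be any of $z_0,\dots,z_k$. The quantity $\cN(z)$ is the maximum of $\nm{(\cM(g-Uz))_\Gamma}_2$ over admissible $\Gamma$. The support $\Gamma$ of $h=c_S-z$ is admissible, since $z$ is in the range of $H_K$. By Lemma \ref{l:V}(ii) and the Cauchy--Schwarz inequality, $\nm{(V^*Uh)_\Gamma}_2\ge\gamma\nm h_2$, and therefore
\[
\nm{(V^*U(c-z))_\Gamma}_2\ge\gamma\nm{c-z}_2-2\sigma .
\]
Together with Lemma \ref{l:median}, this shows that
\[
\tfrac18\nm{c-z}_2-(C_1+2)\beta\le\cN(z)\le2\nm{c-z}_2+C_1\beta .
\]
Comparing $\hat c$ with the vector in \eqref{good}, we get $\nm{x-\hat x}_2=\nm{c-\hat c}_2\lesssim\beta$. This is \eqref{error} in the case $e=0$, and it fixes $C'$.

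\medskip\noindent\emph{Arbitrary noise.} For a given $\Omega$, let $p_e(\Omega)$ be the probability, over the decoder's randomness, that \eqref{error} fails for the input $y=Ax+e$. We have shown that $\bbE p_0(\Omega)$ is bounded by \eqref{fail}. By Markov's inequality, with probability at least $1-\epsilon$,
\[
p_0(\Omega)\le8n^2T2^{-q}/\epsilon .
\]
Fix such an $\Omega$, and suppose that $\eta>0$ and $\nm e_2\le\eta$. The decoder uses $y$ only through $y+P_\Omega w$, which is a complex Gaussian vector with mean $Ax+e$ and covariance $(9\eta^2/q)I$. The density of its law with respect to the law for $e=0$ has second moment
\[
\exp\Big(\frac{2q\nm e_2^2}{9\eta^2}\Big)\le\E^{2q/9}\le2^{q/2}.
\]
By the Cauchy--Schwarz inequality,
\[
p_e(\Omega)^2\le2^{q/2}p_0(\Omega)\le8n^2T2^{-q/2}/\epsilon\le\epsilon^2
\]
once $C_q$ is large enough. If $\eta=0$, then $e=0$ and the same inequalities hold trivially. This proves the assertion about the randomized decoder.

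For the deterministic decoder, consider the law of $\hat x$ given $(y,\Omega)$. Among the closed balls to which it assigns probability at least $3/5$ there is, by compactness, one of least radius. Output its centre. For $\Omega$ as above and any $\nm e_2\le\eta$, the ball about $x$ defined by \eqref{error} has probability at least $1-\epsilon>3/5$. The chosen ball thus has no larger radius and meets this ball. Its centre therefore satisfies \eqref{error} with constant $2C'$. \qed

\section{Proof of Proposition \ref{p:l1}}

In each case we find $x$ and $h$ with $\nm{\Phi^*(x-h)}_1<\nm{\Phi^*x}_1$. Then $x$ can solve \eqref{BP} only if $\Omega$ meets the support of $Fh$.

(i) Let $h_t=\E^{-\pi\I t/2}$. The support of $Fh$ is the single frequency $n/4\in W_{r-2}$. By \eqref{haar}, $h$ has $n/2$ coefficients of modulus $1$ in level $r-1$, it has $n/4$ coefficients of modulus $\sqrt2$ in level $r-2$, and its other coefficients vanish. Let $x$ be the component of $h$ in level $r-1$. Then $\nm{\Phi^*(x-h)}_1=\sqrt2n/4<n/2=\nm{\Phi^*x}_1$. Finally, $n/4\in\Omega$ with probability $m_{r-2}/|W_{r-2}|$.

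(ii) Define $h_0\in\bbC^{16}$ through the first step of its decomposition \eqref{haar}, by
\[
c^{(3)}=(1,0,\dots,0),\qquad\cF v^{(3)}(\omega)=\frac\I{\sqrt8}\tan\frac{\pi\omega}{16},\quad-3\le\omega\le4 .
\]
By \eqref{butterfly}, $\cF h_0(\omega)=0$ for $-3\le\omega\le4$. In particular, $h_0$ has mean zero. Fourier inversion gives
\[
v^{(3)}_p=\frac{\I(-1)^p}8+\frac14\sum_{\omega=1}^3\tan\frac{\pi\omega}{16}\,\sin\frac{\pi\omega p}4,
\]
and to within $10^{-4}$ the real parts of these numbers are
\[
0,\quad0.2568,\quad-0.1173,\quad0.0497,\quad0,\quad-0.0497,\quad0.1173,\quad-0.2568 .
\]
Continuing with \eqref{haar}, we find that $\nm{c^{(2)}}_1>0.96$ and $\nm{c^{(1)}}_1>0.20$, whereas $\nm{c^{(3)}}_1=1$.

Let $h\in\bbC^n$ consist of $n/16$ consecutive copies of $h_0$, and let $x$ be its component in levels $0,\dots,r-2$. Each of the three finest levels of $h$ consists of $n/16$ copies of the corresponding level of $h_0$. Hence $\nm{\Phi^*x}_1>1.16\,n/16$ and $\nm{\Phi^*(x-h)}_1=n/16$. The support of $Fh$ lies in $(n/16)W_3$, a set of eight frequencies in $W_{r-1}$. It meets $\Omega$ with probability at most $8m_{r-1}/|W_{r-1}|$. \qed

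\end{document}
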